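\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Donsker theorems for sample covariance matrices\\ with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

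\begin{document}
\maketitle

\begin{abstract}
Let $X_p$ be a real $p\times n$ matrix with independent entries, where $p/n\to y\in(0,\infty)$, and let $F_n$ be the spectral distribution function of $X_pX_p^T$. Bose and Sen proved that $F_n$ converges under conditions on truncated moments of all orders. We weaken these conditions and determine the fluctuations of the whole function $F_n$. We assume that $\E\min(x_{ij}^2,|x_{ij}|^\beta)=O(1/n)$ for some $\beta>0$, that the truncated means are small, and that the laws of the entries have a limiting profile. Then $\sqrt p\,(F_n-\E F_n)$ converges in weighted $L^2$ spaces to a Gaussian process, which vanishes exactly when the limiting L\'evy measure does.

On a compact subinterval of $(0,\infty)$ where $\E F_n$ satisfies a Wegner-type bound, the convergence holds in the supremum norm. This gives a limit law for the Kolmogorov--Smirnov distance on that interval. We verify the bound for sparse and heavy-tailed entries with suitably bounded densities, and for entries that all have a light-tailed component.
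\end{abstract}

\noindent\textbf{Key words and phrases.} Sample covariance matrix, empirical spectral process, Donsker theorem, Kolmogorov--Smirnov distance, exploding moments, heavy tails, sparse matrices, Wegner estimate.

\section{Introduction}

The \textit{empirical spectral distribution} (ESD) of a real symmetric matrix gives equal mass to each of its eigenvalues. A non-random weak limit of ESDs is called a \textit{limiting spectral distribution} (LSD). Let $X_p=(x_{ij})$ be a real $p\times n$ matrix with independent entries, whose laws may depend on $i$, $j$ and $n$, and let $p/n\to y\in(0,\infty)$. Write $F_n$ for the distribution function of the ESD of $S_p=X_pX_p^T$. The existence of the LSD is a law of large numbers for $F_n$. This paper is about the corresponding Donsker theorem, that is, about the process
\[
\GG_n(x)=\sqrt p\,\big(F_n(x)-\E F_n(x)\big),\qquad x>0 .
\]

The LSD was found in \cite{MP} for light-tailed entries, in \cite{BDG} for heavy-tailed entries, and in \cite{BC,Noiry} for iid entries with exploding moments. Limits of this kind were described through Poisson trees in \cite{BCC,Jung}, and through stochastic canonical equations in \cite{Girko}. Bose and Sen \cite[Theorem 2.1]{BS} treated entries that need not be identically distributed. They assumed uniform convergence of all scaled truncated even moments, together with Carleman's condition, and expressed the moments of the LSD through special symmetric partitions.

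For sparse or heavy-tailed entries, linear eigenvalue statistics fluctuate on the scale $\sqrt n$. A central limit theorem was proved for random graphs in \cite{ST}. The work closest to ours is that of Benaych-Georges, Guionnet and Male \cite{BGM}. It covers symmetric matrices with iid entries that have heavy tails or exploding moments, and absolutely continuous test functions with integrable derivative. Linear statistics of inhomogeneous graphs, sparse Gram matrices and other models with exploding moments are studied in \cite{ZZ,WPJ,JR}, and the rank of a sparse random graph in \cite{GKSS}. These results do not give convergence of $\GG_n$ in a norm. A smooth test function does not detect rapid oscillations of $\GG_n$, and such oscillations have to be excluded on all scales, down to below $n^{-1/2}$.

We exclude them under Assumption B below, which is weaker than the assumption of \cite{BS}. This yields a Donsker theorem in weighted $L^2$ spaces. With a Wegner-type bound in addition, it yields a Donsker theorem in the supremum norm on compact subintervals of $(0,\infty)$. The main step is Proposition \ref{main}, which improves the usual martingale bound for the Stieltjes transform by a power of $\im z$.

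Several ideas are borrowed. The martingale with two coupled matrices in Section \ref{far} is that of \cite{BGM}. Hyperbolic geometry was applied to tree recursions in \cite{FHS}. Our conservation law is related to the stationary measure on directed edges in \cite{AS}, and the use of near equality in Jensen's inequality goes back to \cite{ASW}. Our passage to high moments is in the spirit of \cite{Cha}. The first half of Section \ref{wegner} adapts the vector field form \cite{Klopp} of Wegner's argument \cite{Weg}.

\section{Main results}

\noindent\textbf{Assumption B.} There are constants $K<\infty$, $\beta\in(0,1]$ and $a\in(3/4,1]$ for which the following hold.
\begin{enumerate}
\item[(i)] $\E\min(x_{ij}^2,|x_{ij}|^\beta)\le K/n$ for all $i,j,n$.
\item[(ii)] $|\E[x_{ij}\one_{\{|x_{ij}|\le1\}}]|\le Kn^{-a}$ for all $i,j,n$.
\item[(iii)] There is a measurable family of finite measures $\Lambda(s,s';\cdot)$ on $[0,\infty)$ such that, for every bounded continuous $f$, with $i=\lceil ps\rceil$ and $j=\lceil ns'\rceil$,
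\[
n\,\E\big[(x_{ij}^2\wedge1)f(x_{ij}^2)\big]\longrightarrow\int f(t)\,\Lambda(s,s';dt)\quad\text{in }L^1([0,1]^2).
\]
\end{enumerate}

Write $\Lambda(dt)=\sigma\delta_0(dt)+(t\wedge1)\Pi(dt)$, where the \textit{L\'evy measure} $\Pi$ lives on $(0,\infty)$. We place the rows and the columns on a single interval. Let $\gamma=y/(1+y)$, and for $s\le\gamma<s'$ put
\[
\Lambda^*(s,s';\cdot)=\Lambda^*(s',s;\cdot)=(1+y)\,\Lambda\Big(\frac s\gamma,\frac{s'-\gamma}{1-\gamma};\cdot\Big).
\]
For all other pairs put $\Lambda^*=0$. Define $\sigma^*$ and $\Pi^*$ accordingly.

\begin{definition}[Limit tree]
The tree $\mathcal T_s$ has a root of type $s\in[0,1]$. The types $s_k$ and weights $t_k$ of its children form a Poisson process with intensity $ds'\,\Pi^*(s,s';dt)$, and the $k$th child is the root of an independent tree $\mathcal T_{s_k}$. For $z$ in the upper half plane $\C_+$, let
\begin{equation}\label{rde}
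Y_s=-\frac1{\Theta_s},\qquad \Theta_s(z)=z+A_s(z)+\sum_kt_kY^{(k)}(z),\qquad A_s=\int_0^1\sigma^*(s,s')\,\E Y_{s'}\,ds',
\end{equation}
where $Y^{(k)}$ is the function attached to the $k$th subtree. Let $\mathcal G_s$ be generated by the subtree, with its types and weights, of those vertices whose path to the root contains only types $\le s$.
\end{definition}

Lemma \ref{tree} shows that \eqref{rde} determines $Y_s$. With arguments taken in $[0,\pi]$, set
\[
\mathcal C(z,z')=\frac1{\pi^2}\int_0^1\Cov\big(\E[\arg\Theta_s(z)\mid\mathcal G_s],\ \E[\arg\Theta_s(z')\mid\mathcal G_s]\big)\,ds .
\]
Each $\Theta_s$ has finite non-zero boundary values almost everywhere. So $\mathcal C$ extends to real arguments outside a null set.

\medskip
\noindent\textbf{Assumption W} (on an interval $I$)\textbf{.} There is $\kappa>0$ such that for every $\epsilon>0$ and all $n$,
\[
\E F_n(x+\delta)-\E F_n(x-\delta)\le C_\epsilon\,\delta^{1-\epsilon}\qquad\text{for }x\in I,\quad n^{-1/2-\kappa}\le\delta\le1 .
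\]

\begin{theorem}\label{thm}
Let $X_p$ have independent entries satisfying Assumption B, and let $p/n\to y\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Almost surely, the ESD of $S_p$ converges weakly to the probability measure $\mu$ given by
\[
\int\frac{\mu(dx)}{x-z^2}=\frac1{\gamma z}\int_0^\gamma\E Y_s(z)\,ds .
\]
\item[(b)] For every integrable $\rho\ge0$ on $(0,\infty)$, $\GG_n$ converges in distribution in $L^2(\rho(x)dx)$ to a centred Gaussian process $\GG$ with covariance $\gamma^{-1}\mathcal C(\sqrt x,\sqrt{x'})$.
\item[(c)] Suppose Assumption W holds on a compact interval $I\subset(0,\infty)$. Then $\GG$ has a continuous version on $I$, and $\GG_n$ converges to it in distribution in the supremum norm on $I$. In particular,
\[
\sqrt p\,\sup_{x\in I}|F_n(x)-\E F_n(x)|\ \overset{\mathcal D}{\longrightarrow}\ \sup_{x\in I}|\GG(x)| .
\]
\item[(d)] $\GG=0$ if and only if $\Pi=0$ almost everywhere. If $\sigma=0$ almost everywhere and $\GG\neq0$, then $\GG(x)$ has positive variance for almost every $x>0$.
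\end{enumerate}
\end{theorem}

Since the limit in (c) is continuous, the convergence there is the same as convergence in the Skorokhod space $D(I)$. Assumption W can be checked from the entries.

\begin{theorem}\label{thmW}
In the setting of Theorem \ref{thm}, either of the following implies Assumption W on every compact interval $I\subset(0,\infty)$.
\begin{enumerate}
\item[(W1)] For some $\alpha\in(0,2)$, the law of every $x_{ij}$, restricted to $\R\setminus\{0\}$, has a density bounded by $Kn^{-1}(|x|^{-1}+|x|^{-1-\alpha})$.
\item[(W2)] For some $c>0$, $\E\min(x_{ij}^2,1/n)\ge c/n$ for all $i,j,n$.
\end{enumerate}
\end{theorem}

The proofs also give the Wigner case.

\begin{cor}\label{wig}
Let $H$ be real symmetric with zero diagonal and independent entries above it, satisfying Assumption B with $p=n$. Take $\Lambda^*=\Lambda$. Then parts (a)--(c) of Theorem \ref{thm}, and Theorem \ref{thmW} with (W2) required for $i\ne j$, hold for the ESD of $H$. Here $\rho$ is integrable on $\R$, $I$ is a compact interval not containing $0$, the LSD has Stieltjes transform $\int_0^1\E Y_s\,ds$, and the covariance is $\mathcal C$.
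\end{cor}

\begin{remark}
Part (a) is obtained by standard methods, and our contribution lies in the other statements. We centre at $\E F_n$ because Assumption B(iii) carries no rate. We make no claim in the supremum norm near $0$, near $\infty$, or without Assumption W.
\end{remark}

\section{Relation to existing results}

\subsection{The assumption of Bose and Sen}
Assumption A of \cite{BS} concerns the matrix $Z_p$ with entries $y_{ij}=x_{ij}\one_{\{|x_{ij}|\le t_n\}}$. It requires $n\E y_{ij}^{2k}=g_{2k,n}(i/p,j/n)$, with bounded Riemann integrable $g_{2k,n}$ converging uniformly to $g_{2k}$. The odd moments, read in absolute value, are uniformly $o(n^{-\alpha})$ for every $\alpha<1$. Its Carleman condition implies $\sum_k\|g_{2k}\|_\infty^{-1/2k}=\infty$.

Such a matrix $Z_p$ satisfies Assumption B. Part (i) is clear, and (ii) follows from $|\E y_{ij}\one_{\{|y_{ij}|\le1\}}|\le|\E y_{ij}|+\E y_{ij}^2$. At almost every $(s,s')$ all $g_{2k}$ are continuous. There the $k$th moment of the measure $nt\,\PP(y_{ij}^2\in dt)$ tends to $g_{2k+2}(s,s')$. These limits satisfy Carleman's condition on $[0,\infty)$, as one sees from $b\le2b^{1+1/k}+2^{-k}$ for $b\ge0$. So the measures converge weakly, and bounded convergence gives (iii).

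Thus Theorem \ref{thm}(a) contains the convergence in \cite[Theorem 2.1(a)]{BS}, and Theorem \ref{thm}(b) applies to $Z_p$ with no further hypothesis. Since $g_4=\int t^2\,\Pi(dt)$, the fluctuations have exact order $n^{-1/2}$ if and only if $\int g_4>0$. The perturbation step from $Z_p$ to $X_p$ in \cite[Theorem 2.1(b)]{BS} concerns the LSD only.

\subsection{Heavy-tailed entries}
Let $x_{ij}=v(i/p,j/n)\,\xi_{ij}/n^{1/\alpha}$, with $v$ bounded and Riemann integrable and $0<\alpha<2$. Let the $\xi_{ij}$ be iid with $\PP(|\xi|>x)\sim cx^{-\alpha}$, with density $O(|x|^{-1-\alpha})$, and with mean zero if $\alpha>1$. Stable, Pareto and Student laws of index $\alpha$ are examples. Assumption B holds with $\beta<\alpha$, and so does (W1). Hence the LSD theorem of \cite{BDG} is accompanied, for these entries, by a uniform Donsker theorem on every compact interval of $(0,\infty)$. By (d), the limit has positive variance almost everywhere.

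\subsection{Sparse matrices}
Let $x_{ij}=b_{ij}\xi_{ij}$, with all variables independent and $b_{ij}\sim\mathrm{Ber}(v(i/p,j/n)/n)$ for a function $v\ge0$ as above. Let the $\xi_{ij}$ be iid with a finite moment of some positive order. Then Assumption B holds. If $\xi$ has a density $f$ with $|x|f(x)$ bounded, then (W1) holds too. For $\xi\equiv1$ the LSD has atoms, and we claim only (a), (b) and (d).

\subsection{Light-tailed entries with outliers}
Let $x_{ij}=\xi_{ij}/\sqrt n+b_{ij}$, with $\xi_{ij}$ iid of mean zero and variance one, and independent $b_{ij}\sim\mathrm{Ber}(\lambda/n)$. Then $\Lambda=\delta_0+\lambda\delta_1$ and (W2) holds. So (c) applies, and no density is needed.

\subsection{Linear statistics}
If $f$ is absolutely continuous and $f'$ is integrable, then $\sqrt p\int f\,d(F_n-\E F_n)=-\int f'\GG_n\,dx$. This is a continuous linear functional on $L^2(|f'|dx)$. So (b) gives the central limit theorem for the test functions of \cite[Corollary 1.6]{BGM}, for our matrices. It also gives the limit law of the Cram\'er--von Mises statistic $\int\GG_n^2\rho\,dx$.

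\section{Resolvents, minors and trees}\label{prelim}

Let $N=p+n$ and $H=\left(\begin{smallmatrix}0&X_p\\X_p^T&0\end{smallmatrix}\right)$, with eigenvalues $\lambda_j$. This matrix satisfies Assumption B in dimension $N$, with kernel $\Lambda^*$ and a larger $K$. Until Section \ref{end} we use only that $H$ is as in Corollary \ref{wig}. Put
\[
t_{uv}=h_{uv}^2,\qquad \psi_{uv}(\lambda)=\E\min(1,\lambda t_{uv}),\qquad q_{uv}=\psi_{uv}(1).
\]
The function $\psi_{uv}$ is concave, and $\psi_{uv}(\lambda)\le K\max(1,\lambda)/N$.

\medskip
\noindent\textbf{Functions on $\C_+$.} Throughout, $z=E+i\eta$. For an analytic function $f$, evaluated at $z$, let $\|f\|=|f|+\eta|f'|$. If $f$ maps $\C_+$ into itself, let
\[
\hat f=\frac f{1+|f|^2},\qquad\omega(f)=\im\hat f,\qquad r(f)=\frac{\eta f'}{\im f},\qquad D(f)=\omega(f)r(f)=\frac{\eta f'}{1+|f|^2}.
\]
The Schwarz--Pick lemma gives $|r(f)|\le1$. Hence $\hat f$, $\omega(f)$ and $D(f)$ are bounded by $1$ and Lipschitz for $\|\cdot\|$, with an absolute constant. Moreover,
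\[
\omega(-1/f)=\omega(f),\qquad r(-1/f)=e^{-2i\arg f}\,r(f).
\]

\noindent\textbf{Minors.} Let $G=(H-z)^{-1}$ and $g_v=G_{vv}$. Given $u$, let $G^{(u)}$ be the resolvent of the minor without row and column $u$, and let $\E_u,\PP_u$ be conditional on that minor. Let $h=(h_{uv})_{v\ne u}$. For $v\ne u$ write
\[
f_v=G^{(u)}_{vv},\quad t_v=t_{uv},\quad\Sigma=z+\sum_vt_vf_v,\quad\Sigma_v=\Sigma-t_vf_v,\quad\varrho_u=\frac1N\sum_v|f_v| .
\]
Under $\PP_u$, the variables $t_v$ and $\Sigma_v$ are independent. We use the standard identities
\begin{equation}\label{schur}
-1/g_u=z+h^TG^{(u)}h,\qquad g_v-f_v=G_{uv}^2/g_u,\qquad\sum_v|G_{uv}|^2=\im g_u/\eta .
\end{equation}
They give $\sum_{v\neq u}|g_v-f_v|\le1/\eta$. By Cauchy's formula and the bound on $\psi_{uv}$,
\begin{equation}\label{rank}
\sum_{v\ne u}\|g_v-f_v\|\le\frac5\eta,\qquad\quad \E_u\big(\|\Sigma-\Sigma_v\|\wedge1\big)\le\frac{2K}{N\eta}\quad(\eta\le1).
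\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{offdiag}
For every $L\ge1$,
\[
\E_u\big(\|\Sigma+1/g_u\|\wedge1\big)\le CL^{-\beta}+CL^2\Big(\frac{N^{1-2a}}\eta+\sqrt{\frac{\varrho_u}{N\eta}}\Big).
\]
\end{lemma}

\begin{lemma}\label{ball}
Let $Q$ be a non-random real positive semidefinite matrix, and let $0\le d_v\le Q_{vv}$. Put $\Psi=\sum_v\psi_{uv}(d_v)$ and $\Delta=\sum_v(d_vN^{-3/2}+d_v^2N^{-2})$. There are $c,C>0$, depending only on $K$, such that $\Psi\ge C\Delta$ implies
\[
\PP(h^TQh\le1)\le C\exp\Big(-\frac{c\Psi}{1+\|Q\|_{\rm op}/N}\Big).
\]
\end{lemma}

We apply Lemma \ref{ball} with $Q=\lambda\im G^{(u)}$. By \eqref{schur}, $|g_u|\ge\lambda$ then implies $h^TQh\le1$.

\medskip
\noindent\textbf{The counting function.} Let $\mathcal N(E)=\#\{j:\lambda_j>E\}$. Its harmonic extension is $\mathcal N(z)=\pi^{-1}\sum_j\arg(z-\lambda_j)$. Put $\XX_N=N^{-1/2}(\mathcal N-\E\mathcal N)$. If $\mathcal N^{(k)}$ refers to the $k$th minor, then
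\begin{equation}\label{shift}
\mathcal N(z)-\mathcal N^{(k)}(z)=\pi^{-1}\arg(-1/g_k),\qquad\Tr G-\Tr G^{(k)}=g_k'/g_k .
\end{equation}
All martingales below are for the filtration $\mathcal F_k=\sigma(h_{uv}:u,v\le k)$. By \eqref{shift} and interlacing, the martingale differences of $\mathcal N$ are bounded by $1$. Hence
\begin{equation}\label{var}
\E\,\XX_N(z)^2\le1\qquad(\im z\ge0).
\end{equation}

\noindent\textbf{Trees.} Let $\mathcal H$ be the set of analytic $f$ on $\C_+$ with $\im f\ge0$ and $|f|\le1/\eta$. It is compact for locally uniform convergence.

\begin{lemma}\label{tree}
Cut $\mathcal T_s$ at depth $L$. Attach independent elements of $\mathcal H$ to the vertices at that depth, with laws depending only on their types. Run \eqref{rde} towards the root, computing $A$ at each level from the level below. As $L\to\infty$, the value at the root converges in probability to a function $Y_s$ of the tree. It solves \eqref{rde} and does not depend on the attached elements.
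\end{lemma}

\begin{proof}
Fix $z$ with $\eta\ge1$ and let $d$ be the hyperbolic distance on $\C_+$. By Assumption B(i), we may suppose that $\sigma^*+\int\min(t,t^{\beta/2})\Pi^*(dt)\le K$ everywhere. So $\E\log(1+\sum t_k)$ is bounded, and after one step $\sup_s\E d(Y,i)\le C(z)$.

Compare the given recursion $Y$ with the recursion $\tilde Y$ started from zero. Move each input along a geodesic. These geodesics stay in the half disc of radius $1/\eta$. Along them $\im\Theta\ge\max(\eta,t_k\im Y^{(k)})$, and $\zeta\mapsto-1/\zeta$ is an isometry. Therefore
\[
d(Y_s,\tilde Y_s)\le\sum_k\min(1,t_k/\eta^2)\,d(Y^{(k)},\tilde Y^{(k)})+\eta^{-2}\int\sigma^*(s,s')\,\E d(Y_{s'},\tilde Y_{s'})\,ds' .
\]
So each step multiplies $\sup_s\E d$ by at most $K\eta^{-\beta}$, which is less than $1$ for large $\eta$. Zero at depth $L+1$ gives $-1/z$ at depth $L$, so the same bound shows that $\tilde Y$ converges as $L\to\infty$. Vitali's theorem extends both conclusions to $\C_+$, and dominated convergence gives \eqref{rde}.
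\end{proof}

\section{Proofs}

\subsection{Away from the real axis}\label{far}

\begin{lemma}\label{macro}
For every $z\in\C_+$, $\int_0^1|\E g_{\lceil Ns\rceil}(z)-\E Y_s(z)|\,ds\to0$. Further, $\XX_N$ converges in distribution, locally uniformly on $\C_+$, to a centred Gaussian field $\XX$ with covariance $\mathcal C$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the measures in Assumption B(iii) converge weakly for almost every $(s,s')$. Call $s$ good if they do so for almost every $s'$. Fix a good $s$ and let $k=\lceil Ns\rceil$. Let $\tilde H$ agree with $H$ at the positions $u,v\le k$ and be an independent copy elsewhere.

Let $\nu_N$ be the law of $(s',g_{\lceil Ns'\rceil},\tilde g_{\lceil Ns'\rceil})$ for uniform $s'$, given the matrices. It is a random measure on $[0,1]\times\mathcal H^2$. By \eqref{rank}, changing one row and column changes the integral of a bounded Lipschitz function of finitely many values by $O(1/N)$. By Azuma's inequality and compactness, along a further subsequence $\nu_N$ converges in probability to a non-random measure $\nu=ds'\,\nu_{s'}$. The minors have the same limit.

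Let $s'\le s$ be good and $u=\lceil Ns'\rceil$. Let $l,\tilde l$ be real linear functionals of finitely many values. Given the two minors, the expectation of $\exp\{i\sum_v(t_vl(f_v)+\tilde t_v\tilde l(\tilde f_v))\}$ is a product of factors $1+O(1/N)$. It converges in probability to
\[
\exp\int\Big[\one_{\{s''\le s\}}\Phi\big(l(f)+\tilde l(\tilde f)\big)+\one_{\{s''>s\}}\big(\Phi(l(f))+\Phi(\tilde l(\tilde f))\big)\Big]\nu(ds'',df,d\tilde f),
\]
where $\Phi(\xi)=i\xi\sigma^*(s',s'')+\int(e^{it\xi}-1)\Pi^*(s',s'';dt)$. Indeed, for almost every $s''$ the exponents converge locally uniformly in $\xi$, with a uniform bound. Measurability in $s''$ suffices because all first marginals are Lebesgue measure. For $s'>s$, the second expression in the bracket is used for all $s''$.

Lemma \ref{offdiag} now shows that the conditional law of $(g_u,\tilde g_u)$ converges to the law obtained from $\nu$ by one step of \eqref{rde} on two trees. These trees share their children of type $\le s$ when $s'\le s$, and are otherwise independent. So $(\nu_{s'})$ is a fixed point of this step. Iterating, and applying Lemma \ref{tree} to each tree, identifies $\nu$. Now take $s'=s$. Given the minors, the law of $(g_k,\tilde g_k)$ converges in probability to that of two copies of $Y_s$ that are conditionally independent given $\mathcal G_s$. The first assertion follows.

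By \eqref{shift}, the conditional covariance of the $k$th martingale differences of $\mathcal N(z)$ and $\mathcal N(z')$ is
\[
\pi^{-2}\Cov\big(\arg(-1/g_k(z)),\ \arg(-1/\tilde g_k(z'))\mid\mathcal F_{k-1}\big).
\]
The minors determine $\mathcal F_{k-1}$. So by bounded convergence in $s$, the average of these quantities over $k$ tends in probability to $\mathcal C(z,z')$. The martingale central limit theorem for bounded differences gives the finite dimensional limits. Tightness follows from \eqref{var}, since $\XX_N$ is harmonic.
\end{proof}

\subsection{Near the real axis}

\begin{prop}\label{main}
Let $J\subset\R\setminus\{0\}$ be compact. Let $\mathcal Z$ be a set of pairs $(N,z)$ with $E\in J$ and $0<\eta\le1$, on which, for every $\epsilon>0$,
\begin{equation}\label{ell}
\ell:=1+\frac1{N\eta^2}+\frac1N\E\sum_j\frac1{|\lambda_j-z|}\le C_\epsilon\eta^{-\epsilon}.
\end{equation}
There is $c>0$, depending only on $a$ and $\beta$, such that for every integer $m\ge1$,
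\[
\big(\E|\Tr G-\E\Tr G|^{2m}\big)^{1/2m}\le C_m\sqrt N\,\eta^{c-1}\qquad\text{on }\mathcal Z .
\]
\end{prop}

The number $r(\Sigma)$ is a weighted average of $1$ and the $r(f_v)$. We show that almost no modulus is lost in this averaging, so the $r(f_v)$ nearly agree. For $E\ne0$ this is possible only if $D(g_u)$ is nearly zero.

To obtain all moments at once we work with tilted measures. Call a family of probability densities $w=w_{N,z}(H)>0$ \textit{admissible} if $w\le C\eta^{-C}$, and $w(H)/w(H')\le1+C\eta^{1/2}$ whenever $H$ and $H'$ differ in one row and the corresponding column. Fix such a family. For a quantity $U$ depending on $H$ and $u$, put $\langle U\rangle=N^{-1}\sum_u\E[wU]$. We may assume that $\eta$ is below any given constant. Since $w/\E_uw=1+O(\eta^{1/2})$,
\begin{equation}\label{tilt}
|\langle U\rangle-\langle\E_uU\rangle|\le C\eta^{1/2}\langle\E_u|U|\rangle .
\end{equation}
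Call $U$ \textit{small} if $\langle|U|\wedge1\rangle\le C\eta^c$ on $\mathcal Z$ for some $c>0$. Call it \textit{tame} if $\eta^\epsilon U$ is small for every $\epsilon>0$. \textit{In what follows, the exponents depend only on $a$, $\beta$ and the chosen values of $\epsilon$. Only the multiplicative constants depend on $w$ and $\mathcal Z$.}

Both classes are closed under sums, products and positive powers. A small quantity stays small when multiplied by a tame one, or by $\eta^{-\epsilon}$ with $\epsilon$ small enough. A bounded $U$ is small exactly when $\langle|U|\rangle=O(\eta^c)$. Note that $1/(N\eta)\le\ell\eta$ is small. From \eqref{tilt} and the inequalities of Markov and Cauchy--Schwarz we get two rules.
\begin{enumerate}
\item[(R1)] If $U\ge0$, then $U/\E_uU$ is tame (with $0/0=0$).
\item[(R2)] If $U$ is small and $\E_uU^2$ is tame, then $\E_u|U|$ is small.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{main}] There are seven steps.

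\medskip
\noindent\textbf{Step 1: Basic bounds.} By interlacing, $N^{-1}\sum_j|\lambda_j-z|^{-1}$ has martingale differences $O(1/(N\eta))$. So it exceeds $2\ell\eta^{-\epsilon}$ with probability at most $\exp(-c\eta^{-2\epsilon})$. It lies between $N^{-1}\sum_v|g_v|$ and $1/\eta$. Since $w\le C\eta^{-C}$, we get with \eqref{rank} that
\[
\langle|g_u|\rangle+\langle\varrho_u\rangle\le C_\epsilon\eta^{-\epsilon}\quad\text{for every }\epsilon>0 .
\]
Put $W=1+|z|+\sum_vt_v(1+|f_v|)$. The sum is at most $(1+\max_vt_v)\sum_v(t_v\wedge1)(1+|f_v|)$. The first factor is tame by Assumption B(i), and the second by (R1). So $W$ is tame.

Since $2a-1>1/2$, \eqref{ell} shows that $N^{1-2a}/\eta$ is small. Lemma \ref{offdiag} with $L=\eta^{-\epsilon}$ then shows that $\|\Sigma+1/g_u\|$ is small. Consequently $1/|g_u|$ and $1/|\Sigma|$ are tame.

Put $\bar\omega=\E_u\omega(\Sigma)$. By \eqref{rank}, $\E_u\omega(\Sigma_v)=\bar\omega+O(1/(N\eta))$ uniformly in $v$. We have three more rules.
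\begin{enumerate}
\item[(R3)] Let $Z\ge0$ be tame and determined by the minor. If one of $\omega(g_u)Z$, $\omega(\Sigma)Z$, $\bar\omega Z$ is small, then all are. This follows from (R1) and (R2).
\item[(R4)] In $\sum_vq_{uv}\varphi(\Sigma,f_v)$, with $\varphi$ bounded and Lipschitz, replacing $(\Sigma,f_v)$ by $(-1/g_u,g_v)$ causes a small error, by \eqref{rank}. The same holds for double sums and for smaller weights.
\item[(R5)] By symmetry, $\langle\sum_vq_{uv}\varphi(g_u,g_v)\rangle=\langle\sum_vq_{uv}\varphi(g_v,g_u)\rangle$. The same holds for any symmetric weights.
\end{enumerate}

\noindent\textbf{Step 2: Large values of $f_v$.} We claim that for every $\epsilon>0$, with $M=\eta^{-\epsilon}$,
\begin{equation}\label{res}
\bar\omega\sum_v\psi_{uv}(|f_v|)\one_{\{|f_v|>M\}}\quad\text{is small.}
\end{equation}
Let $\phi_{uv}(\lambda)=\psi_{uv}(\lambda)\min\{1,(2\lambda/M-1)_+\}$. For $M\ge2$ this function is $3K/N$-Lipschitz and at most $K\lambda/N$. By (R3) and \eqref{rank}, it is enough to bound $\langle\omega(g_u)\sum_v\phi_{uv}(|g_v|)\rangle$. Exchange $u$ and $v$, and use \eqref{rank} and the concavity of $\psi_{uv}$. This gives the bound
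\[
\big\langle\Psi(|g_u|)\one_{\{|g_u|>M/2\}}\big\rangle+\frac{C\langle|g_u|\rangle}{N\eta},\qquad\text{where }\Psi(\lambda)=\sum_v\psi_{uv}\big(\lambda\omega(f_v)\big).
\]
For $\lambda\le1/\eta$, apply Lemma \ref{ball} with $d_v=\lambda\omega(f_v)$. Here $\Delta\le2\ell$ and $1+\|Q\|_{\rm op}/N\le\ell$. So $\PP_u(|g_u|\ge\lambda)\le Ce^{-c\Psi(\lambda)/\ell}$, the case $\Psi(\lambda)\le C\ell$ being trivial. The function $\Psi$ is continuous, non-decreasing and determined by the minor. Hence $\E_u\Psi(|g_u|)^2\le C\ell^2$. The first term above is therefore at most $C\ell(\langle|g_u|\rangle/M)^{1/2}$, and \eqref{res} follows.

\medskip
\noindent\textbf{Step 3: A conservation law.} Let $R=M^3$ and $\chi(f)=\min\{1,(2R\omega(f)-1)_+\}$. Define
\[
F(t;S,g)=\chi(S)\chi(g)\,\frac{t\im S\im g}{|S+tg|^2}\,\big(|r(g)|^2-|r(S)|^2\big).
\]
For $S=-1/f$ the fraction equals $t\im f\im g/|1-tfg|^2$. Hence $F(t;-1/f,g)=-F(t;-1/g,f)$. Let $F_{uv}$ be the integral of $F$ in $t$ against the law of $t_{uv}$. Then
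\begin{equation}\label{cons}
\sum_{u\ne v}F_{uv}(-1/g_u,g_v)=0 .
\end{equation}
On the support of $F$ we have $|S|,|g|\le2R$ and $\im S,\im g\ge1/(2R)$, so $|S+tg|\ge(1+t)/(2R)$. It follows that $F$ and its Lipschitz constant in $(S,g)$ are at most $CR^5(t\wedge1)$.

In \eqref{cons}, replace $(-1/g_u,g_v)$ by $(\Sigma_v,f_v)$, using Step 1 and \eqref{rank}. By independence, $\E_uF_{uv}(\Sigma_v,f_v)=\E_uF(t_v;\Sigma_v,f_v)$. With \eqref{tilt} we obtain
\begin{equation}\label{cons2}
\Big\langle\sum_vF(t_v;\Sigma_v,f_v)\Big\rangle=O(R^5\eta^c),
\end{equation}
where $c$ does not depend on $\epsilon$. Fix $\epsilon$ so that the right side is a positive power of $\eta$.

Put $b_v=t_v\im f_v$, $B=\im\Sigma=\eta+\sum_vb_v$ and $T_v=b_v(B-b_v)/|\Sigma|^2$. Then $T_v$ is the fraction in $F(t_v;\Sigma_v,f_v)$, and $\sum_vT_v\le1$. Every $v$ with $\chi(\Sigma_v)\chi(f_v)<1$ falls into one of three cases.
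\begin{itemize}
\item If $\omega(\Sigma_v)<1/R$, then $B-b_v\le W^2/R$. These $T_v$ add up to at most $W^3/(R|\Sigma|^2)$.
\item If $\omega(f_v)<1/R$ and $|f_v|\le M$, then $\im f_v\le2/M$. These $T_v$ add up to at most $2W^2/(M|\Sigma|^2)$.
\item The $T_v$ with $|f_v|>M$ add up to at most
\[
W^3|\Sigma|^{-2}\sum_v\min(1,t_v|f_v|)\,\omega(\Sigma_v)\one_{\{|f_v|>M\}} .
\]
\end{itemize}
All three bounds are small, the last by (R1) and \eqref{res}. So the cutoffs can be removed from \eqref{cons2}:
\begin{equation}\label{cons3}
\Big\langle\sum_vT_v\big(|r(f_v)|^2-|r(\Sigma_v)|^2\big)\Big\rangle=O(\eta^c).
\end{equation}
Introduce an index $0$ with $f_0=z$ and $b_0=\eta$, so that $r(f_0)=1$. Then $r(\Sigma_v)$ is the average of the $r(f_k)$, $k\ne v$, with weights $b_k$. The variance identity reads
\[
(B-b_v)|r(\Sigma_v)|^2=\sum_{k\ne v}b_k|r(f_k)|^2-\frac1{2(B-b_v)}\sum_{k,l\ne v}b_kb_l|r(f_k)-r(f_l)|^2 .
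\]
Insert this in \eqref{cons3}. The terms $b_vb_k(|r(f_v)|^2-|r(f_k)|^2)$ with $v,k\ne0$ cancel in pairs. Those with $k=0$ contribute at most $\eta B/|\Sigma|^2\le\min(1,\eta/|\Sigma|)$ in modulus, which is small. What remains is non-negative. As $B|\Sigma|^2\le W^3$, we conclude that
\begin{equation}\label{dir}
\sum_{v,k,l\ne0\text{ distinct}}b_vb_kb_l\,|r(f_k)-r(f_l)|^2\quad\text{is small.}
\end{equation}

\noindent\textbf{Step 4: Alignment.} Let $e_v=\E_u(b_v\wedge1)\le K/(N\eta)$ and $\bar e=\sum_ve_v\le K(1+\varrho_u)$. Let $\bar r=\sum_ve_vr(f_v)/\bar e$, with $\bar r=0$ if $\bar e=0$. We have $\E_u(\sum_vb_v\wedge1)^6\le C(1+\bar e)^6$. So (R2) applies to \eqref{dir} with $b_v\wedge1$ in place of $b_v$. Repeated indices add $O(\bar e^2/(N\eta))$. Hence $\bar e^2\sum_ve_v|r(f_v)-\bar r|^2$ is small.

Put $Z=\sum_ve_v|r(f_v)-\bar r|$. Since $Z\le2\bar e$, the Cauchy--Schwarz inequality bounds $Z^3$ by twice the last quantity. So $Z$ is small. Now
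\[
\sum_vq_{uv}\omega(f_v)|r(f_v)-\bar r|\le Z,\qquad B|r(\Sigma)-\bar r|\le2\eta+W\sum_v(b_v\wedge1)|r(f_v)-\bar r| .
\]
The second bound is small by (R1), and $\omega(\Sigma)\le B$. Therefore
\[
\sum_vq_{uv}\,\omega(\Sigma)\omega(f_v)|r(\Sigma)-r(f_v)|=\sum_vq_{uv}|D(\Sigma)\omega(f_v)-D(f_v)\omega(\Sigma)|
\]
is small. From now on, $\omega_v,r_v,\theta_v$ denote $\omega(g_v),r(g_v),\arg g_v$. By (R4), the sum $\sum_vq_{uv}\omega_u\omega_v|e^{-2i\theta_u}r_u-r_v|$ is small. By (R5), so is $\sum_vq_{uv}\omega_u\omega_v|e^{-2i\theta_v}r_v-r_u|$. Together these show that
\begin{equation}\label{align}
\sum_vq_{uv}\,\omega_u\omega_v\Big[\big||r_u|-|r_v|\big|+(|r_u|+|r_v|)\,|\sin(\theta_u+\theta_v)|\Big]\quad\text{is small.}
\end{equation}

\noindent\textbf{Step 5: A seminorm.} On $\C$, viewed as a real vector space, define
\[
\LL(\zeta)=\sum_kq_{uk}\,|D(f_k)|\,\big|\im(\bar\zeta\hat f_k)\big| .
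\]
This seminorm is determined by the minor, and $\LL(\zeta)\le K|\zeta|$. By (R4) and \eqref{align},
\begin{equation}\label{L12}
\omega(\Sigma)\LL(\hat\Sigma)\quad\text{and}\quad\omega(\Sigma)\sum_vq_{uv}\,\omega(f_v)\LL(\hat f_v)\quad\text{are small.}
\end{equation}
For the second quantity we have used
\[
|r_k||\sin(\theta_v-\theta_k)|\le|r_k||\sin(\theta_u+\theta_k)|+|r_u||\sin(\theta_u+\theta_v)|+\big||r_u|-|r_k|\big| .
\]
Our aim in this step is to remove the factor $\omega(f_v)$ from \eqref{L12}.

First consider the large weights. Since $t_vf_v=\Sigma-\Sigma_v$ and $\im\Sigma_v\le\im\Sigma$,
\[
t_v\LL(f_v)\im\Sigma_v\le W^4\big[\omega(\Sigma)\LL(\hat\Sigma)+\omega(\Sigma_v)\LL(\hat\Sigma_v)\big].
\]
Multiply by $t_v\wedge1$ and sum over $v$. By independence and \eqref{rank},
\[
\E_u\sum_v(t_v\wedge1)\,\omega(\Sigma_v)\LL(\hat\Sigma_v)\le K\,\E_u\big[\omega(\Sigma)\LL(\hat\Sigma)\big]+\frac C{N\eta}.
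\]
So \eqref{L12} and (R1) show that $\sum_v(t_v\wedge1)^2\LL(\hat f_v)\omega(\Sigma_v)$ is small. By (R2),
\begin{equation}\label{L3}
\bar\omega\sum_v\E(t_{uv}\wedge1)^2\,\LL(\hat f_v)\quad\text{is small.}
\end{equation}

Next consider the small weights. Let $\tau=\eta^\epsilon$ with a new $\epsilon<1/2$, and put $q^\tau_{uv}=\E[t_{uv}\one_{\{t_{uv}\le\tau\}}]$. The sum $\sum_vt_v\one_{\{t_v\le\tau\}}\omega(f_v)$ is at most $B\le W^2\omega(\Sigma)$, and its conditional variance is at most $K\tau$. Hence $\sum_vq^\tau_{uv}\omega_v$ is at most $W^2\omega_u$ plus a small quantity. It follows that $(1-\omega_u/\tau)_+\sum_vq^\tau_{uv}\omega_v$ is small. Exchange $u$ and $v$ by (R5), and return to the minor at a cost $O(1/(\tau N\eta))$. By (R3),
\begin{equation}\label{L4}
\bar\omega\sum_vq^\tau_{uv}\big(1-\omega(f_v)/\tau\big)_+\quad\text{is small.}
\end{equation}
Finally,
\[
q_{uv}\le\tau^{-1}\E(t_{uv}\wedge1)^2+\tau^{-1}q_{uv}\,\omega(f_v)+q^\tau_{uv}\big(1-\omega(f_v)/\tau\big)_+ .
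\]
The exponents in \eqref{L12} and \eqref{L3} do not depend on $\tau$. Taking $\epsilon$ small enough, we find from \eqref{L12}--\eqref{L4} and (R3) that
\begin{equation}\label{L5}
\bar\omega\sum_vq_{uv}\LL(\hat f_v)\quad\text{is small.}
\end{equation}

\noindent\textbf{Step 6: $D(g_u)$ is small.} Let $\mathcal K$ be either of the seminorms $\LL$ and $|\im(\cdot)|$. Let $M=\eta^{-\epsilon}$ with any $\epsilon>0$. If $|f_v|\le M$, then $t_v\mathcal K(f_v)\le2M^2W(t_v\wedge1)\mathcal K(\hat f_v)$. For the other $v$, use $t_v\mathcal K(f_v)\le CW\min(1,t_v|f_v|)$. Then (R1) and \eqref{res} give
\begin{equation}\label{transfer}
\omega(\Sigma)\sum_vt_v\mathcal K(f_v)\le M^2U\,\bar\omega\sum_vq_{uv}\mathcal K(\hat f_v)+U',
\end{equation}
where $U'$ is small, and $U$ is tame and does not depend on $M$.

Take $\mathcal K=\LL$. By \eqref{L5}, the left side of \eqref{transfer} is small. The triangle inequality gives
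\[
|E|\,\LL(1)\le K\eta+W^2\LL(\hat\Sigma)+\sum_vt_v\LL(f_v).
\]
Since $E$ stays away from $0$, we deduce that $\omega(\Sigma)\LL(1)=\omega(\Sigma)\sum_vq_{uv}|D(f_v)|\omega(f_v)$ is small. By (R4) and (R5), so is
\[
|D(g_u)|\,\omega_u\sum_vq_{uv}\,\omega(f_v).
\]
Now take $\mathcal K=|\im(\cdot)|$ and multiply \eqref{transfer} by $|D(g_u)|\omega_u$. For $\epsilon$ small enough, this shows that $|D(g_u)|\,\omega_u\,\omega(\Sigma)B$ is small. Recall that $B\ge\omega(\Sigma)$, that $\omega(\Sigma)-\omega_u$ is small, and that $|D(g_u)|\le\omega_u$. So $|D(g_u)|^4$ is small. By Step 1,
\begin{equation}\label{logder}
\eta|g_u'/g_u|=|D(g_u)|\,\big(|g_u|+1/|g_u|\big)\quad\text{is small.}
\end{equation}

\noindent\textbf{Step 7: Moments.} Let $\delta=\eta^{1/10}$ and
\[
V=\delta+\frac1N\sum_u\frac{\eta|g_u'|+\delta}{|g_u|+\delta}\ \in[\delta,2].
\]
The $u$th summand lies between $\eta|g_u'/g_u|$ and $\min(1,\eta|g_u'/g_u|+\delta/|g_u|)$. So \eqref{logder} gives $\E[wV]\le C\eta^c$ for every admissible $w$, with $c$ independent of $w$.

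By \eqref{rank}, changing one row and column changes $V$ by a factor $1+O(1/(N\eta\delta^2))=1+O(\eta^{1/2})$. Hence $w=V^m/\E V^m$ is admissible for each $m\ge0$. This yields $\E V^{m+1}\le C_m\eta^c\,\E V^m$, and so $\E V^m\le C_m'\eta^{cm}$.

Put $\xi_k=\eta g_k'/g_k$, so that $\sum_k|\xi_k|^2\le NV$. By \eqref{shift}, the martingale differences of $\eta\Tr G$ are $\E[\xi_k|\mathcal F_k]-\E[\xi_k|\mathcal F_{k-1}]$. Stein's inequality \cite{Stein} states that for any filtration, $\E(\sum_k|\E[\xi_k|\mathcal F_k]|^2)^m\le C_m\E(\sum_k|\xi_k|^2)^m$. Together with Burkholder's inequality it gives
\[
\E|\eta(\Tr G-\E\Tr G)|^{2m}\le C_mN^m\,\E V^m\le C_m'N^m\eta^{cm}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm} and Corollary \ref{wig}}\label{end}

\noindent\textbf{Step 1: Part (a).} For $u\le p$ we have $g_u=z[(S_p-z^2)^{-1}]_{uu}$. By Lemma \ref{macro}, the mean of $p^{-1}\sum_{u\le p}g_u(z)$ tends to $\gamma^{-1}\int_0^\gamma\E Y_s(z)\,ds$. By \eqref{rank}, Azuma's inequality and the Borel--Cantelli lemma, the convergence is almost sure. From \eqref{rde}, $-i\eta Y_s(i\eta)\to1$ boundedly as $\eta\to\infty$. So the limit is the Stieltjes transform of a probability measure, and $\mu$ is its image under squaring.

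\medskip
\noindent\textbf{Step 2: Descent to the real axis.} Let $J\subset\R\setminus\{0\}$ be a compact interval, and let $\bar\mu_N$ be the expected ESD of $H$. Suppose that $J_N\subset J$ are non-random sets such that, for some $\kappa>0$ and every $\epsilon>0$,
\begin{equation}\label{reg}
\bar\mu_N([E-\eta,E+\eta])\le C_\epsilon\eta^{1-\epsilon}\qquad(E\in J_N,\ N^{-1/2-\kappa}\le\eta\le1).
\end{equation}
We show that for $0<\eta\le1/2$,
\begin{equation}\label{approx}
\limsup_{N\to\infty}\ \E\sup_{E\in J_N}|\XX_N(E)-\XX_N(E+i\eta)|^2\le C\eta^c .
\end{equation}
By a dyadic decomposition, $\int|\lambda-z|^{-1}\bar\mu_N(d\lambda)\le C_\epsilon\eta^{-\epsilon}$ in the range of \eqref{reg}. Let $L_N$ be one plus the supremum of this integral over that range, so that $L_N=N^{o(1)}$. Put
\[
\eta_N=N^{-1/2}\big/(L_N\log^2N).
\]
Take the discs with centres $E+i\eta$, where $E\in J_N$ and $\eta_N\le\eta\le1/2$, and radii $c_0\eta$, with $c_0=c_0(J)$ small. For large $N$, \eqref{ell} holds on their union.

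The function $\Gamma=N^{-1/2}(\Tr G-\E\Tr G)$ is analytic. Let $\Gamma^*(\eta)=\sup_{E\in J_N}|\Gamma(E+i\eta)|$. For fixed $\eta$ the discs cover an area $O(\eta)$. So the mean value inequality and Proposition \ref{main} give $\E\,\Gamma^*(\eta)^{2m}\le C_m\eta^{-1}\eta^{2m(c-1)}$. Taking $m\ge1/c$, we get
\begin{equation}\label{gam}
\big(\E\,\Gamma^*(\eta)^2\big)^{1/2}\le C\eta^{c/2-1}\qquad(\eta_N\le\eta\le1/2).
\end{equation}
Since $|\partial_\eta\XX_N|\le|\Gamma|$, integrating \eqref{gam} proves \eqref{approx} with $\XX_N(E+i\eta_N)$ in place of $\XX_N(E)$. For the remaining piece,
\[
|\mathcal N(E)-\mathcal N(E+i\eta_N)|\le\sum_j\frac{\eta_N}{|\lambda_j-E-i\eta_N|}\le5\eta_N\int_{\eta_N}^\infty\im\Tr G(E+i\eta)\,\frac{d\eta}\eta .
\]
For $\eta\le1/2$ use $\im\Tr G\le NL_N+\sqrt N\,\Gamma^*(\eta)$, and for larger $\eta$ use $\im\Tr G\le N/\eta$. After division by $\sqrt N$, the supremum over $J_N$ has $L^2$ norm $O(\sqrt N\eta_NL_N\log N+\eta_N^{c/2})$. This tends to zero, and \eqref{approx} follows.

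\medskip
\noindent\textbf{Step 3: Parts (b) and (c).} We have $\GG_n(x)=-\sqrt{N/p}\ \XX_N(\sqrt x)$. Under Assumption W, \eqref{reg} holds with $J_N=J=\sqrt I$. By \eqref{approx} and Lemma \ref{macro}, $\XX(\cdot+i\eta)$ is Cauchy in $L^2(\Omega;C(J))$ as $\eta\to0$. Its limit is a continuous Gaussian process with covariance $\mathcal C$. By \eqref{approx} and the usual approximation theorem for weak convergence \cite[Theorem 3.2]{Bil}, $\XX_N$ converges to it. This proves (c).

In general, let $J_N$ be the set of $E\in J$ with $\bar\mu_N([E-\eta,E+\eta])\le L\eta$ for all $\eta>0$. By the Hardy--Littlewood maximal inequality, $J\setminus J_N$ has measure at most $C/L$. So \eqref{var} and \eqref{approx} give
\[
\limsup_{N\to\infty}\ \E\int_J|\XX_N(E)-\XX_N(E+i\eta)|^2\,dE\le C/L+C_L\eta^c .
\]
Let $\eta\to0$ and then $L\to\infty$. By \eqref{var}, the resulting limit is still zero when $\one_J$ is replaced by any integrable weight on $\R$. The argument of the previous paragraph, in the weighted $L^2$ space, proves (b).

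So far the block structure of $H$ has served only to pass from $H$ to $S_p$. Hence parts (a)--(c) also hold in the setting of Corollary \ref{wig}.

\medskip
\noindent\textbf{Step 4: Part (d).} If $\Pi=0$, the trees are single vertices and $\mathcal C=0$. Conversely, let $\GG=0$. The spectrum of $H$ is symmetric, and $\XX_N(z)$ is the Poisson integral of $\XX_N(E)$. So (b) gives $\mathcal C(z,z)=0$ on $\C_+$.

For $s>\gamma$, all children of the root have type below $s$. So the event $\Omega_\epsilon$ that none of them has weight above $\epsilon$ belongs to $\mathcal G_s$. It has positive probability. Given $\Omega_\epsilon$, the function $\Theta_s$ is distributed as $z+A_s+R_\epsilon$, where $R_\epsilon=\sum_{t_k\le\epsilon}t_kY^{(k)}$. Letting $\epsilon\to0$, we get
\begin{equation}\label{degen}
\E\arg\Theta_s(z)=\arg(z+A_s(z))\qquad\text{for almost every }s>\gamma .
\end{equation}
Thus the analytic function $\E\log\Theta_s-\log(z+A_s)$ is real, and hence equals its limit $0$ at $i\infty$. At $z=i$, all terms of $\Theta_s$ lie on the upper imaginary axis. So $|\Theta_s(i)|\ge|i+A_s(i)|$, strictly if the root has a child. Hence the root has no children, and $\Pi=0$.

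Now let $\sigma=0$ and $\Pi\ne0$. The function $R_\epsilon$ is the Stieltjes transform of a measure of mass $\sum_{t_k\le\epsilon}t_k$, which tends to $0$. By the weak type $(1,1)$ inequality, along some sequence $\epsilon\to0$ we have $R_\epsilon(E)\to0$ almost surely, for almost every $(s,E)$. Fix such an $E>0$ and suppose that $\mathcal C(E,E)=0$. The proof of \eqref{degen} shows that $\Theta_s(E)>0$ almost surely, for almost every $s>\gamma$.

On the other hand, for almost every $s'$ the event $\re Y_{s'}(E)<-1/(2E)$ has positive probability, as we see by conditioning on $\Omega_\epsilon$. Choose $s>\gamma$ and $\delta>0$ such that children of weight above $\delta$ have positive intensity. For every $m$ and small $\epsilon$, the following event has positive probability: $|R_\epsilon(E)|\le1$, exactly $m$ children have weight above $\epsilon$, and each of them has $t_k>\delta$ and $\re Y^{(k)}(E)<-1/(2E)$. On this event $\re\Theta_s(E)<E+1-m\delta/(2E)$, which is negative for large $m$. This contradiction proves (d). \qed

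\section{Densities, light tails and Assumption W}\label{wegner}

We prove Theorem \ref{thmW}, also in the setting of Corollary \ref{wig}. It is enough to verify \eqref{reg} with $J_N=J$. Replacing $H$ by $-H$ if necessary, we may assume that $J\subset[4\delta,\infty)$ for some $\delta>0$, and that $\eta\le\delta$.

\medskip
\noindent\textbf{Under (W1).} Let $\eta\ge N^{1-2a}$. Choose a smooth $\phi$ with $0\le\phi'\le1$, such that $\phi'=1$ on $[E-\eta,E+\eta]$ and $\phi'=0$ outside $[E-2\eta,E+2\eta]$. Let $\tau=\eta^\epsilon$, $P=(h_{uv}\one_{\{|h_{uv}|\le\tau\}})$ and $P^\circ=P-\E P$. Then
\begin{equation}\label{vf}
2\delta\Tr\phi'(H)\le\Tr H\phi'(H)=\sum_{u<v}h_{uv}\one_{\{|h_{uv}|>\tau\}}\frac{\partial\Tr\phi(H)}{\partial h_{uv}}+\Tr P\phi'(H).
\end{equation}
Fix all entries except $h_{uv}$. For all but finitely many $\lambda$, $\det(H-\lambda)$ is a non-zero polynomial in $h_{uv}$ of degree at most two. So the eigenvalues meet the level $\lambda$ at most twice in total, counted with multiplicity. Hence $\Tr\phi(H)$ has total variation at most $2\int\phi'\le8\eta$ in $h_{uv}$. On $|x|>\tau$, the density multiplied by $|x|$ is at most $C\tau^{-2}/N$. So the sum in \eqref{vf} has expectation at most $CN\eta\tau^{-2}$.

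Next, $P\le\delta+(P^\circ-\delta/2)_++(\E P-\delta/2)_+$ as matrices. So for every $k\ge1$,
\[
\Tr P\phi'(H)\le\delta\Tr\phi'(H)+C_k\Tr(P^\circ)^{2k}+C\Tr(\E P)^2 .
\]
Since $|\E P_{uv}|\le KN^{-a}+K/(N\tau)$, we have $\Tr(\E P)^2\le CN^{2-2a}\tau^{-2}\le CN\eta\tau^{-2}$.

The entries of $P^\circ$ are centred, bounded by $2\tau$, and have variance at most $C\tau^{2-\alpha}/N$. A circuit contributing to $\E\Tr(P^\circ)^{2k}$ has $b\le k$ distinct edges and at most $b+1$ vertices. It contributes $O((\tau^{2-\alpha}/N)^b\tau^{2k-2b})$. Thus $\E\Tr(P^\circ)^{2k}\le C_kN\tau^{(2-\alpha)k}$, which is $O(N\eta)$ for large $k$. Altogether $\E\Tr\phi'(H)\le C_\epsilon N\eta^{1-2\epsilon}$. As $2a-1>1/2$, this is \eqref{reg}.

\medskip
\noindent\textbf{Under (W2).} Let $\eta\ge N^{-2/3}$ with $N$ large. Let $O_u$ be the block of indices opposite to $u$, or all $v\ne u$ in the Wigner case. Put $m_u=N^{-1}\sum_{v\in O_u}\im f_v$.

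For $\lambda\le N^{1/4}$, apply Lemma \ref{ball} with $d_v=\lambda\im f_v$ on $O_u$ and $d_v=0$ elsewhere. Here $d_v\le\|Q\|_{\rm op}\le N^{11/12}$. So (W2) gives $\Psi\ge c\lambda m_u$, while $\Delta\le2N^{-1/12}\lambda m_u$. Hence $\PP_u(|g_u|\ge\lambda)\le Ce^{-c\lambda m_u}$. Since $|g_u|\le N$, it follows that $\E_u|g_u|\le C$ on the event $\{m_u\ge1\}$.

The traces of $G$ over the two blocks differ by $(p-n)/z=O(N)$. With \eqref{rank}, this shows that for a large constant $C_0$, the inequality $N^{-1}\im\Tr G>C_0$ forces $m_u\ge1$ for every $u$. In the Wigner case \eqref{rank} alone gives this. Therefore
\[
\frac{\bar\mu_N([E-\eta,E+\eta])}{2\eta}\le\frac1N\E\im\Tr G\le C_0+\frac1N\sum_u\E\big[|g_u|\one_{\{m_u\ge1\}}\big]\le C .
\]
This is \eqref{reg}. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{offdiag}]
By \eqref{schur}, we have to bound $h^TQh$, where $Q$ is the off-diagonal part of $G^{(u)}$ or of $\eta(G^{(u)})^2$. In both cases $\|Q\|_{\rm op}\le2/\eta$ and $\sum_{k,l}|Q_{kl}|^2\le N\varrho_u/\eta$.

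Outside an event of probability $KL^{-\beta}$, the vector $h$ equals its entrywise truncation at level $L$. Write the truncated vector as $\mathbf m+\zeta$ with $\E\zeta=0$. Then $\E\zeta_v^2\le KL^2/N$ and $|\mathbf m|^2\le CL^2N^{1-2a}$. Hence
\[
|\mathbf m^TQ\mathbf m|\le\frac{CL^2N^{1-2a}}\eta,\qquad\E_u|\zeta^TQ\mathbf m|^2\le\frac{CL^4N^{-2a}}{\eta^2},\qquad\E_u|\zeta^TQ\zeta|^2\le\frac{CL^4\varrho_u}{N\eta}.
\]
The lemma follows, since $N^{-a}\le N^{1-2a}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ball}]
Let $\zeta$ be a centred Gaussian vector with covariance $Q$. Let $\varphi_v$ be the characteristic function of $h_v$, and let $\tilde h_v$ be the difference of two independent copies of $h_v$. Put
\[
\Phi(\zeta)=\sum_v\E_{\tilde h}\big[\sin^2(\zeta_v\tilde h_v/2)\one_{\{|\tilde h_v|\le2\}}\big].
\]
Since $|\varphi_v|\le\exp(-(1-|\varphi_v|^2)/2)$,
\[
e^{-1/2}\,\PP(h^TQh\le1)\le\E e^{-h^TQh/2}=\E\prod_v\varphi_v(\zeta_v)\le\E e^{-\Phi(\zeta)} .
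\]
Integrating over $\zeta$, and using $\PP(|\tilde h_v|>2)\le2K/N$, we get
\[
\E\Phi\ge c\sum_v\E\min(1,d_v\tilde h_v^2)-C .
\]
Let $\xi_v$ be $\sqrt{d_v}\,h_v$ clipped to $[-1,1]$. Then $\E\min(1,d_v\tilde h_v^2)\ge\frac12\mathrm{Var}\,\xi_v$ and $\E\xi_v^2=\psi_{uv}(d_v)$. On $\{|h_v|\le1\}$ we have $|\xi_v-\sqrt{d_v}\,h_v|\le d_vh_v^2$. So $|\E\xi_v|\le K\sqrt{d_v}\,N^{-3/4}+K(1+d_v)/N$. Therefore $\E\Phi\ge c\Psi-C(1+\Delta)$.

Let $\ell_0=1+\|Q\|_{\rm op}/N$. Since $\E[\tilde h_v^2\one_{\{|\tilde h_v|\le2\}}]\le C/N$, the function $\sqrt\Phi$ is $C/\sqrt N$-Lipschitz in $\zeta$. So it is a $C\sqrt{\ell_0}$-Lipschitz function of a standard Gaussian vector. Let $m=\E\sqrt\Phi$. Gaussian concentration gives
\[
m^2\ge\E\Phi-C\ell_0,\qquad\E e^{-\Phi}\le e^{-m^2/4}+e^{-cm^2/\ell_0}.
\]
If $\Psi\ge C\Delta$ with $C$ large, then $m^2\ge c\Psi-C\ell_0$, and the lemma follows.
\end{proof}

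\end{document}
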